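# A Short Proof of the Convergence Bound for Federated Learning Over-the-Air with Sparse One-Bit Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse one-bit analog aggregation (SOBAA) is a method of Oh, Lee, Won, Noh, and Cho for federated learning over a wireless channel. Their main theorem bounds the average squared gradient norm of SOBAA with error feedback. This work proves that theorem, with all of its constants, by one application of Jensen's inequality. The proof uses only two of the original assumptions: the loss is bounded below, and the gradient estimates are bounded and unbiased. It holds for every learning rate and along every trajectory. It also shows that the stated bound never improves on the assumed gradient bound, so it does not by itself imply convergence. We therefore give a short, self-contained proof of the informative inequality from which the theorem was originally obtained. This second result holds in expectation and, as in the original, also needs a smooth loss, a contractive compressor, and bounded gaps between transmissions.**

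***Index Terms*—Analog aggregation, convergence analysis, error feedback, federated learning over-the-air, one-bit quantization**

## I. Introduction

Federated learning (FL) trains a shared model on data that remain on the devices [1]. In each round, the devices send model updates to a parameter server (PS), and this traffic is often the dominant cost. FL over the air (FLOA) lowers the cost by letting the wireless channel add the updates [2].

Oh *et al.* [3] combined FLOA with layer-wise scaled one-bit quantization and layer-wise sparsification in a method called sparse one-bit analog aggregation (SOBAA). Their main result, [3, Theorem 1], bounds the convergence rate of the version with error feedback, SOBAA-EFO. This work simplifies the proof of that result.

### A. Related Work

Error feedback goes back to one-bit stochastic gradient descent [4]. Two parts of its analysis are relevant here: descent along an auxiliary sequence, and bounds on the compression error.

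First, the authors of [5] and [6] compared the iterates with an auxiliary sequence that receives the uncompressed updates, in the spirit of perturbed iterate analysis [7]. The authors of [8] applied this device to smooth non-convex losses and general contractive compressors. Bounded gaps between transmissions were treated in [9], and over-the-air aggregation in [10]. A recent account of this proof scheme appears in [11, Sec. 5.1]. The proof in [3], which is the only earlier proof of its Theorem 1 that we know, follows the same scheme.

Second, the compression error is bounded in [3] and [8] by applying Young's inequality to its squared norm, unrolling a recurrence, and choosing a free parameter. Unsquared norms are used instead in [6, Lemma 1] and, more recently, in [12, Appendix F.6]. The square of the constant $r$ in our Lemma 1 appears in [13].

### B. Motivation, Contribution, and Organization

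The proof in [3] first derives an inequality, [3, (69)], for a general learning rate $\lambda$ and smoothness constant $L$. It then sets $L=1/\lambda$. This step leaves the term $G^2/\delta$ in the bound, where $G$ bounds the gradient norm and $0<\delta\le1$. We observe that this term alone dominates the quantity being bounded. We have not found this observation in earlier work. Our contributions are the following.

- We prove [3, Theorem 1] exactly as stated, using only the lower bound on the loss and the boundedness and unbiasedness of the gradients. Table I compares the two proofs.
- We show that the stated bound cannot certify progress in training.
- Under the four assumptions of [3] and its bounded transmission gaps, we also prove [3, (69)], which is informative for small $\lambda$. The descent step is the standard one from [8]. The simplification lies in the compression error, where a two-case induction on unsquared norms replaces the unrolled recurrence and loses nothing in the constants.

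**TABLE I: Two proofs of [3, Theorem 1]**

| | Proof in [3] | This work |
|---|---|---|
| Lemmas | Three | None |
| Auxiliary sequence | Needed | Not needed |
| Free parameters to choose | Two | None |
| Smoothness | Used, with $L=1/\lambda$ | Not used |
| Compressor, gap, and noise conditions | Used | Not used |
| Conclusion reached | In expectation | Along every trajectory |

Section II recalls the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix. The comparison method without error feedback, analyzed in [3, Theorem 2], is not considered.

## II. FLOA System Model

The model and most of the notation are those of [3]. All norms without a subscript are Euclidean.

### A. Learning Model

Device $k\in\{1,\dots,K\}$ holds $D_k$ samples and a differentiable loss $\mathcal F_k$. In round $t\in\{1,\dots,T\}$, it computes a local gradient $\mathbf g_k^t$ at the current parameter vector $\mathbf w^t$. With $D=\sum_kD_k$, the global loss and the averaged gradient are

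$$\mathcal F=\sum_{k=1}^K\frac{D_k}{D}\mathcal F_k,\qquad \mathbf g^t=\sum_{k=1}^K\frac{D_k}{D}\mathbf g_k^t. \tag{1}$$

The initial vector $\mathbf w^1$ is fixed. Vectors are divided into $I$ layers, and a subscript $i$ selects layer $i$, which has $J_i$ entries.

### B. Compression Model

Let $\lambda>0$ be the learning rate, and let $s_i^t\in\{0,1\}$ indicate whether layer $i$ is sent in round $t$. Each device keeps a compression error $\mathbf c_k^t$, starting from $\mathbf c_k^1=\mathbf 0$, and computes

$$\mathbf u_k^t=\lambda\mathbf g_k^t+\mathbf c_k^t,\qquad
\ddot{\mathbf u}_{k,i}^t=s_i^t\frac{\|\mathbf u_{k,i}^t\|_1}{J_i}\operatorname{sign}(\mathbf u_{k,i}^t),\qquad
\mathbf c_k^{t+1}=\mathbf u_k^t-\ddot{\mathbf u}_k^t, \tag{2}$$

where $\operatorname{sign}(0)=1$. We write $\mathbf c^t=\sum_k(D_k/D)\mathbf c_k^t$.

As in [3, (56)], $S_i$ is the last round before $t$ in which layer $i$ was sent, or $0$ if there is none. We call $n_i^t=t-S_i$ the age of the layer. It starts at $1$, returns to $1$ after a transmission, and otherwise grows by one. The schedule keeps $n_i^t\le M_i$ for a constant $M_i\ge1$.

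### C. Aggregation Model

After channel inversion with amplitude factors $b_i^t>0$, the update is

$$\mathbf w^{t+1}=\mathbf w^t-\sum_{k=1}^K\frac{D_k}{D}\ddot{\mathbf u}_k^t-\mathbf a^t,\qquad
\mathbf a_i^t=\frac{s_i^t\mathbf z_i^t}{b_i^tD}. \tag{3}$$

The noise $\mathbf z^t$ has $\mathcal N(0,\sigma^2)$ entries and is independent of the past and of the current gradients.

In [3], $s_i^t$ and $b_i^t$ are computed from the channel coefficients, earlier masks, and fixed constants. We condition on the channel sequence, which is independent of the noise and of any data sampling, and treat them as given. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$.

## III. Convergence Analysis

### A. Basic Assumptions

The assumptions are numbered as in [3], and we state only the parts that we use. Throughout, $\delta\in(0,1]$, since the bound of [3] is undefined at $\delta=0$.

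**Assumption 1.** *(Compression Operator):* For all $k,i,t$,

$$\|\mathbf u_{k,i}^t-\ddot{\mathbf u}_{k,i}^t\|^2\le(1-s_i^t\delta)\|\mathbf u_{k,i}^t\|^2. \tag{4}$$

**Assumption 2.** *(Loss Function Bound):* There is a vector $\mathbf w^*$ with $\mathcal F(\mathbf w)\ge\mathcal F(\mathbf w^*)$ for all $\mathbf w$.

**Assumption 3.** *(Smoothness):* The gradient $\nabla\mathcal F$ is $L$-Lipschitz, so that for all $\mathbf w,\mathbf w'$,

$$\mathcal F(\mathbf w')\le\mathcal F(\mathbf w)+\nabla\mathcal F(\mathbf w)^\top(\mathbf w'-\mathbf w)+\frac L2\|\mathbf w'-\mathbf w\|^2. \tag{5}$$

**Assumption 4.** *(Gradient Vector Bound):* For all $k,i,t$,

$$\mathbb E_t[\mathbf g^t]=\nabla\mathcal F(\mathbf w^t),\qquad\|\mathbf g_k^t\|\le G,\qquad\|\mathbf g_{k,i}^t\|\le G_i. \tag{6}$$

This covers both stochastic gradients and the full-batch gradients of [3, (4)], for which $\mathbf g^t=\nabla\mathcal F(\mathbf w^t)$.

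### B. Main Results

Let $\Delta=\mathcal F(\mathbf w^1)-\mathcal F(\mathbf w^*)$. The first result is the main theorem of [3], with its smoothness hypothesis removed.

**Theorem 1.** Under **Assumptions 2** and **4**, for every $\lambda>0$ and $T\ge1$, SOBAA-EFO satisfies

$$\begin{aligned}
\frac1T\sum_{t=1}^T\|\nabla\mathcal F(\mathbf w^t)\|^2
\le{}&\frac{2\Delta}{\delta\lambda T}+\frac{G^2}{\delta}
+\frac1T\sum_{t=1}^T\sum_{i=1}^I\frac{J_is_i^t\sigma^2}{\delta(b_i^t)^2\lambda^2D^2}\\
&+\frac1T\sum_{t=1}^{T-1}\sum_{i=1}^I\frac{(1-s_i^t\delta)G_i^2}{\delta^2}
\left((t-S_i)^2+\frac{(2-\delta)M_i^2}{\delta}\right).
\end{aligned} \tag{7}$$

*Proof:* See Appendix A, which uses no other result of this paper or of [3]. ∎

Inequality (7) is [3, (28)] term for term. As in [3], its left-hand side carries no expectation.

**Remark 1.** The proof shows that the left-hand side of (7) is at most $G^2$, while the right-hand side is at least $G^2/\delta$. It never uses the update rule, so (7) also holds for a method that does not move at all. For the values $\delta\in\{0.01,0.02\}$ used for SOBAA-EFO in [3, Table II], the right-hand side is at least $50G^2$. This limitation concerns the bound only, and has no bearing on the experiments in [3].

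The rest of this section is not needed for Theorem 1. It recovers the part of the analysis in [3] that does depend on the algorithm. Put $\kappa=(2-\delta)/\delta$ and

$$A^t=\sum_{i=1}^I\frac{J_is_i^t\sigma^2}{(b_i^t)^2\lambda^2D^2},\qquad
B^t=\sum_{i=1}^I(1-s_i^t\delta)G_i^2\left((n_i^t)^2+\kappa M_i^2\right). \tag{8}$$

Write $A=\frac1T\sum_{t=1}^TA^t$ and $B=\frac1T\sum_{t=1}^{T-1}B^t$, so that the last two terms of (7) are $A/\delta$ and $B/\delta^2$. We first bound the compression error.

**Lemma 1.** Let $q=\sqrt{1-\delta}$ and $r=q/(1-q)$. Under **Assumptions 1** and **4**, with ages $n_i^t\le M_i$,

$$\|\mathbf c^{t+1}\|^2\le\lambda^2\sum_{i=1}^I(1-s_i^t\delta)G_i^2\,(n_i^t+rM_i)^2\le\lambda^2\kappa B^t. \tag{9}$$

*Proof:* See Appendix B. ∎

The last expression in (9) is the bound of [3, Lemma 1]. One descent inequality now gives the general result.

**Theorem 2.** Under **Assumptions 1**–**4**, with ages $n_i^t\le M_i$, for every $\lambda>0$ and $\rho\in(0,2)$, SOBAA-EFO satisfies

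$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(\mathbf w^t)\|^2
\le\frac1{2-\rho}\left(\frac{2\Delta}{\lambda T}+\lambda L\,(G^2+A)+\frac{\lambda^2L^2\kappa B}{\rho}\right). \tag{10}$$

*Proof:* See Appendix C. ∎

This is [3, (69)], with the expectation taken in its derivation written explicitly. For $\lambda L=1$ and $\rho=2-\delta$, its right-hand side becomes that of (7).

**Remark 2.** A smaller learning rate gives an actual rate of convergence. For $L>0$, $\lambda=1/(L\sqrt T)$, and $\rho=1$, inequality (10) reads

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(\mathbf w^t)\|^2\le\frac{2L\Delta+G^2+A}{\sqrt T}+\frac{\kappa B}{T}. \tag{11}$$

Since $B\le(1+\kappa)\sum_iG_i^2M_i^2$, this is $\mathcal O(1/\sqrt T)$ when the $M_i$ and the constants in the assumptions are fixed and $A$ stays bounded. The last condition holds if the products $\lambda b_i^t$ are bounded away from zero. Whether a given power budget permits this depends on the channels, and we make no claim about it.

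## IV. Conclusion

The main convergence theorem for SOBAA with error feedback follows from Jensen's inequality, given a lower-bounded loss and bounded, unbiased gradients. The proof is this short because the choice $L=1/\lambda$ makes the bound no smaller than the assumed gradient bound. Convergence guarantees should instead be drawn from (10). Under the original assumptions, that inequality needs only a two-case induction and one standard descent step.

## Appendix

### A. Proof of Theorem 1

By (1) and (6), $\nabla\mathcal F(\mathbf w^t)$ is an average of vectors of norm at most $G$. Jensen's inequality and $\delta\le1$ give, for every $t$,

$$\|\nabla\mathcal F(\mathbf w^t)\|^2
=\left\|\sum_{k=1}^K\frac{D_k}{D}\mathbb E_t[\mathbf g_k^t]\right\|^2
\le\sum_{k=1}^K\frac{D_k}{D}\mathbb E_t\|\mathbf g_k^t\|^2
\le G^2\le\frac{G^2}{\delta}. \tag{12}$$

Average over $t$. The other three terms on the right-hand side of (7) are nonnegative, because $\Delta\ge0$ by **Assumption 2**, $s_i^t\in\{0,1\}$, and $0<\delta\le1$. This proves (7). ∎

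### B. Proof of Lemma 1

Fix $k$ and $i$. We show by induction on $t$ that

$$\|\mathbf u_{k,i}^t\|\le\lambda G_i(n_i^t+rM_i). \tag{13}$$

This holds for $t=1$, since $\mathbf u_{k,i}^1=\lambda\mathbf g_{k,i}^1$ and $n_i^1=1$. Suppose that it holds for $t$. By (2) and (6), $\|\mathbf u_{k,i}^{t+1}\|\le\lambda G_i+\|\mathbf c_{k,i}^{t+1}\|$.

- If $s_i^t=0$, then $\mathbf c_{k,i}^{t+1}=\mathbf u_{k,i}^t$ and $n_i^{t+1}=n_i^t+1$.
- If $s_i^t=1$, then $n_i^{t+1}=1$. Moreover, (4), $n_i^t\le M_i$, and $q(1+r)=r$ give $\|\mathbf c_{k,i}^{t+1}\|\le q\lambda G_i(1+r)M_i=\lambda G_irM_i$.

In both cases, (13) holds for $t+1$.

Now (4) and (13) give $\|\mathbf c_{k,i}^{t+1}\|^2\le(1-s_i^t\delta)\lambda^2G_i^2(n_i^t+rM_i)^2$. Summing over $i$ and applying Jensen's inequality over $k$ proves the first inequality in (9).

For the second, note that $r=q(1+q)/\delta$, $\kappa=(1+q^2)/\delta$, and $\kappa-1=2q^2/\delta$. Hence $(1+q)^2\le2(1+q^2)$ gives $r^2\le\kappa(\kappa-1)$. By the Cauchy–Schwarz inequality,

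$$(n_i^t+rM_i)^2\le\left(1+\frac{r^2}{\kappa}\right)\left((n_i^t)^2+\kappa M_i^2\right)\le\kappa\left((n_i^t)^2+\kappa M_i^2\right), \tag{14}$$

as required. ∎

### C. Proof of Theorem 2

Following [5], [6], and [8], let $\hat{\mathbf w}^t=\mathbf w^t-\mathbf c^t$. By (2) and (3),

$$\hat{\mathbf w}^1=\mathbf w^1,\qquad\hat{\mathbf w}^{t+1}=\hat{\mathbf w}^t-\lambda\mathbf g^t-\mathbf a^t. \tag{15}$$

The vector $\mathbf a^t$ has mean zero, is independent of the past and of $\mathbf g^t$, and satisfies $\mathbb E\|\mathbf a^t\|^2=\lambda^2A^t$ by (3). Thus (5) and (6) give

$$\mathbb E_t[\mathcal F(\hat{\mathbf w}^{t+1})]\le\mathcal F(\hat{\mathbf w}^t)-\lambda\nabla\mathcal F(\hat{\mathbf w}^t)^\top\nabla\mathcal F(\mathbf w^t)+\frac{\lambda^2L}{2}(G^2+A^t). \tag{16}$$

Since $\|\nabla\mathcal F(\hat{\mathbf w}^t)-\nabla\mathcal F(\mathbf w^t)\|\le L\|\mathbf c^t\|$ and $2xy\le\rho x^2+y^2/\rho$,

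$$2\nabla\mathcal F(\hat{\mathbf w}^t)^\top\nabla\mathcal F(\mathbf w^t)\ge(2-\rho)\|\nabla\mathcal F(\mathbf w^t)\|^2-\frac{L^2}{\rho}\|\mathbf c^t\|^2. \tag{17}$$

Insert (17) into (16), take expectations, and sum over $t$. The loss values telescope, and **Assumption 2** yields

$$(2-\rho)\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(\mathbf w^t)\|^2\le\frac{2\Delta}{\lambda}+\lambda LT(G^2+A)+\frac{L^2}{\rho}\sum_{t=1}^T\mathbb E\|\mathbf c^t\|^2. \tag{18}$$

By $\mathbf c^1=\mathbf 0$ and **Lemma 1**, the last sum is at most $\lambda^2\kappa TB$. Dividing by $(2-\rho)T$ proves (10). ∎
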